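# Minimax Bandit Regret Against Moving Comparators in Any Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits whose $K$ arms carry a metric, and we compete against arm sequences that travel a total distance $P$ in $T$ rounds. The losses are fixed in advance and need not be related to the metric. Standard tracking bounds charge every change of arm as a new $K$-armed problem, however short the move. We show that, for every metric, the minimax expected regret is $\min\{T,\sqrt{(K+gP)T}\}$ up to logarithmic factors. Here $g$ is the local density of the metric, the largest number of neighbors per unit radius. One polynomial-time algorithm attains this rate for all $P$ simultaneously. For arms on a line, $S$ steps therefore cost $\sqrt{(K+S)T}$ instead of $\sqrt{KST}$. For Lipschitz bandits on $[0,1]^d$, we obtain the optimal dynamic regret $T^{(d+1)/(d+2)}(1+P)^{1/(d+2)}$, up to logarithms and without knowing $P$. Finally, we show that an adaptive adversary can still force regret $\sqrt{KST}$ on the line.

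## I. Introduction

### A. Preliminaries

In the adversarial bandit problem, a learner repeatedly selects one of $K$ arms and observes only the loss of that arm. Against the best fixed arm, the optimal regret over $T$ rounds is of order $\sqrt{KT}$. Against sequences with $S\ge1$ switches, it is of order $\sqrt{KST}$, up to logarithms [1].

Arms often have a geometry. They may be prices, doses or frequencies, and a good choice may drift through neighboring values. Such a sequence switches often but does not travel far. Online convex optimization captures this through the path length $P$ of the comparator [2], and the optimal regret under full feedback is of order $\sqrt{(1+P)T}$ [3].

We ask for the optimal dependence on path length under bandit feedback and without convexity. To our knowledge, the answer was unknown even for arms on a line. A short move looks cheap only if the learner knows where the comparator was. The learner is never told this, and any number of other arms can be temporarily just as good.

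### B. Comparisons

Exp3.S and Exp4 [1] give regret $\tilde O(\sqrt{KST})$. Restricting the switches to neighbors makes the comparator class smaller, but this improves their bounds only by logarithmic factors.

Zhang [4] attains $\tilde O(\sqrt{KST})$ without knowing $S$ against an oblivious adversary. This is impossible against an adaptive one [5], and Qian and Wei [6] give a related separation. These results do not distinguish short moves from long ones.

The works [7], [8] improve on $\sqrt{KST}$ in some regimes when the comparator uses few distinct arms. A drifting comparator may use every arm.

Path-length bounds under bandit feedback are known for convex losses [9], [10]. For losses that are only Lipschitz on $[0,1]^d$, Exp3.S on a grid gives $\tilde O(T^{(d+2)/(d+3)}P^{1/(d+3)})$ for $P\ge1$. For $d=1$ and constant $P$, this is $T^{3/4}$. The bandit bound of [11] has the same order when time is used as the context.

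Nguyen, Gaucher and Vernade [12] study stochastic Lipschitz bandits in terms of significant shifts, which are a property of the losses. Koren, Livni and Mansour [13] place a metric on the arms, but charge the learner's movement and keep the comparator fixed.

### C. Contributions

We determine the minimax regret for every finite metric and every path length, up to a factor $O(\log^9T)$, which we have not optimized. The algorithm needs only $T$ and the metric. We derive the optimal path-length bound for Lipschitz bandits, and we prove that the adversary must be oblivious for the improvement on the line to hold.

The main step is a recursive exploration rule in which each success pays for further exploration nearby. This rule removes a small fraction of the regret of any given advisor. A chain of copies, trained on disjoint random sets of rounds, removes the rest.

Several ingredients have precedents. Random checks at many time scales appear in [14]. Subroutines whose prior favors a main learner, and whose gains pay for exploration, appear in [4]. Stacks of learners that improve on one another appear in boosting [15] and in low-memory prediction [16], where older candidates also receive priority. Our division of rounds among the copies is in the spirit of inverse gap weighting [17]. The exploration rule resembles one-dimensional long-range percolation [18]. Its analysis uses depth-first exposure of randomness, as in [19], and the covering argument of Riesz's rising sun lemma. Local density comes from the study of graph bandwidth [20].

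### D. Organization

- Section II defines the problem.
- Section III describes the algorithm, and Section IV bounds its regret.
- Section V gives the matching lower bound and examples.
- Section VI treats Lipschitz bandits.
- Section VII treats adaptive adversaries.

## II. Problem Description

There are $K\ge2$ arms, a known metric $\rho$ on $[K]=\{1,\dots,K\}$, and a known horizon $T\ge2$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner selects $i_t$ and observes only $\ell_t(i_t)$.

The path length of a comparator $s=(s_1,\dots,s_T)$ and the expected regret against it are
$$
P(s)=\sum_{t=2}^T\rho(s_{t-1},s_t),\qquad R_T(s)=\mathbb E\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(s_t)\big).
$$
The comparator may depend on the whole loss sequence. The local density of the metric is
$$
g=\max_{a\in[K]}\ \max_{w>0}\ \frac{|\{a':\rho(a,a')\le w\}|-1}{w}.
$$

Rescaling $\rho$ does not change $gP(s)$. In Sections III and IV we therefore take $g=1$. Distinct arms are then at distance at least $1$, so $s$ has at most $P(s)$ switches. For integers $k\ge0$, the open balls satisfy
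$$
\mathcal B_k(a)=\{a':\rho(a,a')<2^k\},\qquad |\mathcal B_k(a)|\le2^k. \tag{1}
$$
In those sections we also assume $K\le T$, since otherwise every algorithm meets our bound.

## III. The Algorithm

The algorithm has three layers. The first chooses which arms to test, the second turns successful tests into a gain over an advisor, and the third chains copies of the second. Throughout,
$$
\Lambda=\lceil\log_2T\rceil+2,\qquad L=4\Lambda .
$$

### A. Choosing the Arms to Probe

The first layer plays a *probing game* with steps $b=1,\dots,H$, where $H\le T$. Hidden sets $A_{b,j}\subseteq[K]$ are fixed in advance. At step $b$, the player submits an ordered list of arms, called probes. The $j$-th probe *passes* if it belongs to $A_{b,j}$, and the player sees which probes pass. The step is *won* if at least one does.

The player keeps a rooted tree whose nodes alternate between *searches* and *trails*. Children are ordered by their time of creation. A search has a level. A trail has an origin $(b_0,a_0)$, a rank and a count. Initially there is only the root, which is a search of level $\Lambda$ and is always active.

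**Algorithm 1** (parameters: an integer $m\ge1$ and $r\in(0,1]$). At step $b$:

1. With probability $r$, the root draws one uniform arm. Every other active search draws $L$ independent uniform arms from $\mathcal B_k(a_0)$, where $k$ is its level and $(b_0,a_0)$ is the origin of its parent.
2. Submit these arms, listing the searches in post-order. Thus descendants precede ancestors, and older siblings precede younger ones.
3. If some probe passes, take the first one. Suppose it is arm $a$, drawn by a search of level $k$. Give that search a child trail with origin $(b,a)$, rank $k$ and count $0$. Then add $1$ to the count of this trail and of every trail above it.
4. If the count of a trail with origin $(b_0,a_0)$ has just become $2^k$, and $k$ is smaller than its rank, give it a child search of level $k$. This search is active at steps $b+1,\dots,\min\{H,b_0+m2^k\}$.

In words, $2^k$ wins buy a search of radius $2^k$ and duration at most $m2^k$.

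### B. Improving on an Advisor

An *advisor* is an arm sequence $v_1,\dots,v_T$, where $v_t$ is shown before round $t$.

**Algorithm 2.** Draw $U$ and $B$ independently and uniformly from $\{1,2,4,\dots,2^{\Lambda-1}\}$, and set $\sigma=48\Lambda^2\sqrt U$. The pair is *admissible* if $10\sigma\le B\le U\le T/K$. If it is not admissible, play $v_t$ in every round. Otherwise set
$$
m=U/B,\qquad r=\sqrt{KU/T},\qquad J=64m\Lambda^3,\qquad H=\lfloor T/B\rfloor .
$$
Give every round an independent label. The label is $*$ with probability $1/2$, and each of $(j,0)$ and $(j,1)$, for $j\in[J]$, with probability $1/(4J)$.

Divide the first $HB$ rounds into blocks of length $B$. At the start of block $b$, obtain the list $a_1,\dots,a_q$ for step $b$ from Algorithm 1. Lemma 1 will show that $q\le J$. Within the block, proceed as follows.

1. *Tests.* Test $j\le q$ has a statistic $Y$, initially $0$. While the test runs, on label $(j,0)$ play $v_t$ and add $4J\ell_t(v_t)$ to $Y$. On label $(j,1)$, play $a_j$ and subtract $4J\ell_t(a_j)$. The test stops and passes once $Y\ge8\sigma$. It stops and fails once $Y\le-10\Lambda\sigma$, or if the block ends without a pass.
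2. *Exploitation.* Until some test passes, play the rounds labeled $*$ with a fresh copy of Exp3. Its $q+1$ options are the advisor, with initial weight $1$, and $a_1,\dots,a_q$, each with initial weight $1/J$. It uses importance-weighted loss estimates and learning rate $\eta=\Lambda/\sigma$.
3. In all other rounds, play $v_t$.

At the end of the block, report the test outcomes to Algorithm 1. After the last block, follow the advisor.

### C. Chaining the Copies

Let $\gamma=1/(80\Lambda^3)$ and $N=2\Lambda/\gamma$. For $0\le n\le N$, let $\phi_n=c(1-\gamma/2)^{N-n}$, where $c\le1$ is chosen so that $\sum_{n=1}^N\phi_n=1$.

**Algorithm 3.** Run $N$ independent copies of Algorithm 2. In round $t$:

1. Set $i_t^0=1$. For $n=1,\dots,N$, give copy $n$ the advice $i_t^{n-1}$ and obtain its selection $i_t^n$.
2. Draw $n_t\in[N]$ independently, with probabilities $\phi_1,\dots,\phi_N$, and play $i_t=i_t^{n_t}$.
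3. Report the observed loss to copy $n_t$, and report loss $0$ to every other copy.

Each tree has $O(T\Lambda)$ nodes, so the running time is polynomial in $K$ and $T$.

## IV. Expected Regret Analysis

### A. Notations and Definitions

The following notions concern the probing game.

1. $W$ is the number of steps won.
2. A *target set* is a fixed set $X$ of steps, together with arms $u_b$ for $b\in X$, such that $u_b\in A_{b,j}$ for all $j$. Its *length* is the sum of the distances between the arms of consecutive targets.
3. The *position* $z_b$ of a target $b$ is $(b-1)/m$ plus the length of $X\cap[1,b]$. Positions increase strictly with $b$. We say that a target lies in a real interval if its position does. For targets $b<b'$,
$$
z_{b'}-z_b<2^k\quad\Longrightarrow\quad b'\le b+m2^k\ \text{ and }\ u_{b'}\in\mathcal B_k(u_b). \tag{2}
$$
4. A step is *open* until a probe passes at it, and *closed* afterwards. The current number of open targets in an interval $I$ is $\nu(I)$.
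5. An open target $b$ with $z_b<y$ is *$(k,y)$-dense* if
$$
\nu([z_b,z))\ge3k(z-z_b)\qquad\text{for all }z\in(z_b,y].
$$

The last two notions refer to the following depth-first execution, which is used only in the analysis. In it, the $j$-th probe made at step $b$ passes if it belongs to $A_{b,j}$.

- A **search** of level $k$ visits its active steps in increasing order and skips the closed ones. At an open step $b$, it makes its probes one by one. If arm $a$ passes, it stops probing at $b$ and runs the trail with origin $(b,a)$ and rank $k$ to completion before continuing.
- A **trail** with origin $(b,a)$ and rank $h$ does the following for $k=0,\dots,h-1$. It considers $b$ together with all steps closed so far during its own run. If there are fewer than $2^k$ of these, it returns. Otherwise, let $\tau$ be the $2^k$-th smallest. The trail runs a search of level $k$, with ball $\mathcal B_k(a)$ and active steps $\tau+1,\dots,\min\{H,b+m2^k\}$, to completion.

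The execution starts by running the root.

### B. Useful Lemmas

We first bound the number of probes.

**Lemma 1.** *Algorithm 1 submits at most $Lm\Lambda^2+1$ probes at each step. The searches other than the root submit at most $2Lm\Lambda W$ probes in total.*

*Proof.* Ranks decrease strictly along every branch. Hence a won step is counted by at most one trail of each rank. Only trails of ranks $1,\dots,\Lambda$ create searches.

Suppose a search of level $k<\Lambda$ is active at step $b$. Its parent has counted at least $2^k$ wins among the $m2^k$ steps preceding $b$. There are therefore at most $m$ such searches for each rank of the parent. Summing over ranks and levels gives the first claim.

A trail with final count $w$ creates searches only at levels with $2^k\le w$. They submit at most $\sum_{2^k\le w}Lm2^k\le2Lmw$ probes. The counts of the trails of positive rank sum to at most $\Lambda W$. ∎

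The order in Step 2 of Algorithm 1 lets us analyze each trail before any younger one interferes with it.

**Lemma 2.** *The steps won by Algorithm 1 have the same distribution as the steps closed by the depth-first execution.*

*Proof.* Identify a search other than the root by its level and the origin step of its parent. Give both executions the same independent random numbers, indexed by search, step and probe number.

In the depth-first execution, searches of level at least $k$ in a trail close only steps later than the value of $\tau$ used for level $k$. This $\tau$ is thus the $2^k$-th smallest of all the steps credited to the trail, as in Algorithm 1.

Suppose the executions agree on the winning probes at all steps before $b$. Then the same searches are active at $b$. The depth-first execution brings these searches to $b$ in post-order, because a search completes all its trails with earlier origins before visiting $b$. It therefore makes the probes on the list of Algorithm 1, in the same order, until the first pass. The executions agree at $b$, and induction completes the proof. ∎

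In Lemmas 3–5 we fix a target set and use the depth-first execution. There, every probe uses fresh randomness and $\nu$ never increases.

Consider a search of level $k\ge1$ and an interval $[x,y)$, chosen when the search starts, whose targets are all among its active steps. Call such a target *promising* if it is $(k,y)$-dense when the search arrives at it. Let $b^*$ be the first promising target at which the search itself probes the target's arm, and put $x^*=z_{b^*}$. If there is no such target, put $x^*=y$. Let $F$ be the number of promising targets in $[x,x^*)$ that the search leaves open.

**Lemma 3.** *When the search returns, $\nu([x,x^*))\le3k(x^*-x)+F$.*

*Proof.* Evaluate $\nu$ when the search arrives at $b^*$, or when it returns if $b^*$ does not exist. Let $b$ be an open target in $[x,x^*)$ that was not promising. Since $\nu$ never increases, some $z\in(z_b,y]$ satisfies
$$
\nu([z_b,z))<3k(z-z_b).
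$$
If $z>x^*$, subtract $\nu([x^*,z))\ge3k(z-x^*)$, which holds because $b^*$ is dense. We may therefore take $z\le x^*$.

Choose the leftmost such target and its interval $[z_b,z)$. Then choose the leftmost such target not yet covered, and continue. The chosen intervals are disjoint and lie in $[x,x^*)$, so they contain at most $3k(x^*-x)$ open targets. Every other open target in $[x,x^*)$ is counted by $F$. ∎

We next show that a trail started at a dense target leaves few targets open, whichever other arms pass. Put $\delta=e^{-L/2}$. The probabilities below are conditional on the execution up to the start of the trail or search.

**Lemma 4.**

*(a) Let $1\le h\le\Lambda$. Suppose a trail of rank $h$ has origin $(b,u_b)$, where $b$ was $(h,y)$-dense just before it was closed, and $y\le z_b+2^{h-1}$. With probability at least $1-(2^{h-1}-1)\delta$, on its return*
$$
\nu([z_b,y))\le3h(y-z_b).
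$$

*(b) Let $1\le k<\Lambda$ and $0<y-x\le2^{k-1}$. Suppose every target in $[x,y)$ is an active step of a search of level $k$, and has its arm in the ball of that search. With probability at least $1-2^{k-1}\delta$, on its return*
$$
\nu([x,y))\le3k(y-x)+2^{k-1}.
$$

*Proof.* We show that (b) for all $k<h$ implies (a) for $h$, and that (a) for $h=k$ implies (b) for $k$. The first implication has no hypothesis when $h=1$, which starts the induction.

For (a), shift positions so that $z_b=0$, and let $y_k=\min\{2^k,y\}$. Let $k_0\le h-1$ be the first index $k\ge0$ with $y_k=y$. We claim that, for $k\le k_0$, the trail runs its search of level $k$, after which
$$
\nu([0,y_k))\le3(h-1)y_k+2^k-1. \tag{3}
$$
The search of level $0$ probes only $u_b$. By (2), it closes every remaining target in $[0,y_0)$. This proves (3) for $k=0$.

Suppose (3) holds for $k-1$, where $1\le k\le k_0$. Before $b$ was closed, $[0,2^{k-1})$ contained at least $3h2^{k-1}$ open targets. By (3), at most $(3h-2)2^{k-1}$ remain. The trail has thus been credited with at least $2^k$ targets in this interval, counting $b$.

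Consequently, the search of level $k$ is run, and its value of $\tau$ precedes every target in $[2^{k-1},y_k)$. By (2), part (b) applies to this interval. It leaves at most $3k(y_k-2^{k-1})+2^{k-1}$ targets open there. Since $k\le h-1$, we obtain (3).

The total failure probability is at most $\sum_{k=1}^{h-1}2^{k-1}\delta=(2^{h-1}-1)\delta$. Since $2^{k_0}-1\le2y$, inequality (3) at $k_0$ proves (a).

For (b), by (1), each probe at a promising target selects the target's arm with conditional probability at least $2^{-k}$. A target that is left open has received $L$ probes. If $F\ge2^{k-1}$, then the first $L2^{k-1}$ probes at promising targets all selected other arms. This has probability at most $(1-2^{-k})^{L2^{k-1}}\le\delta$.

If $b^*$ exists, the probe of its arm passes and starts a trail of rank $k$. Part (a) then gives $\nu([x^*,y))\le3k(y-x^*)$, except with probability $(2^{k-1}-1)\delta$. Adding the bound of Lemma 3 proves (b). ∎

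Applying the same argument to the root gives the guarantee of the first layer.

**Lemma 5.** *For every target set $X$ of length at most $P\le T$,*
$$
\mathbb EW\ge|X|-3\Lambda(H/m+P)-K/r-1 .
$$

*Proof.* All targets lie in $[0,y)$, where $y=H/m+P\le2T\le2^{\Lambda-1}$. The root probes the arm of each promising target with probability $r/K$, so $\mathbb EF\le K/r$. Lemmas 3 and 4(a) show that at most $3\Lambda y+F$ targets remain open, except on an event of probability at most $2^\Lambda\delta$. That event contributes at most $T2^\Lambda e^{-2\Lambda}\le1$ to the expected number of open targets. ∎

We now turn to Algorithm 2. Fix the losses, an advisor $v$ and a comparator $s$. Write $P=P(s)$ and $C=K+P$, and assume $C\le T$. Define
$$
G(I)=\sum_{t\in I}\big(\ell_t(v_t)-\ell_t(s_t)\big),\qquad D=G([T]),\qquad \Gamma=\sum_{t=1}^T\big(\ell_t(v_t)-\ell_t(i_t)\big).
$$
Thus $D$ is the regret of the advisor, and $\Gamma$ is the gain of Algorithm 2 over the advisor.

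Fix a power of two $U\le T$ and the corresponding $\sigma$. Consider the dyadic intervals $I\subseteq[T]$ of length at most $U$ on which $s$ is constant and $G(I)\ge10\sigma$. Call the minimal ones under inclusion *opportunities*. They are disjoint and have length at least $10\sigma$. Let $M$ be their number, and let $M_B$ be the number of length $B$.

**Lemma 6.** *We have $D\le40\Lambda\sigma(M+P+T/U)$. Every prefix $I'$ of an opportunity satisfies $G(I')\ge-10(\Lambda-1)\sigma$.*

*Proof.* Every proper dyadic subinterval of an opportunity has $G<10\sigma$. The opportunity itself therefore has $G<20\sigma$. A proper suffix is a disjoint union of at most $\Lambda$ proper dyadic subintervals. Subtracting it from the whole opportunity proves the second claim.

Cut $[T]$ at the multiples of $U$ and at the switches of $s$, and remove the opportunities. At most $M+P+2T/U$ intervals remain. Each is a disjoint union of at most $2\Lambda$ dyadic intervals. These contain no opportunity, so each has $G<10\sigma$. Hence
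$$
D\le20\sigma M+20\Lambda\sigma(M+P+2T/U),
$$
which implies the first claim. ∎

The opportunities of one length will serve as the target set.

**Lemma 7.** *Conditionally on any admissible pair $(U,B)$,*
$$
\mathbb E\Gamma\ge\frac\sigma2\Big[M_B-3\Lambda(T/U+P)-K/r-1\Big]_+-4\sqrt{KT}.
$$

*Proof.* The parameters satisfy $\sigma^2=36JB\Lambda$ and $1\le\sigma\le B$. In particular, $J\le T$.

*Concentration.* Treat the advisor as one additional arm. Call the labels *regular* if, for every prefix $I$ of a block, every arm $a$, and every label $\lambda$ with probability $\pi_\lambda$,
$$
\Big|\frac1{\pi_\lambda}\sum_{t\in I:\ t\text{ has label }\lambda}\ell_t(a)-\sum_{t\in I}\ell_t(a)\Big|\le\sigma. \tag{4}
$$
The centered summands are independent, and their magnitudes and variances are at most $4J$. By Bernstein's inequality, each instance of (4) fails with probability at most $2e^{-\sigma^2/(11JB)}\le2e^{-3\Lambda}$. There are at most $6T^3$ instances, and $e^{3\Lambda}\ge256T^4$. The labels are therefore regular with probability at least $1-1/(2T)$.

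Fix regular labels. Let $A_{b,j}$ be the set of arms that would pass test $j$ in block $b$. These sets do not depend on the randomness of Algorithm 1 or of Exp3, so they define a probing game.

Within a block, let $\Delta_t(a)$ be the loss of the advisor minus the loss of $a$, summed up to round $t$. By (4), the statistic of a running test of $a$ is within $2\sigma$ of $\Delta_t(a)$. Suppose the block is an opportunity and $a$ is the comparator's arm. By Lemma 6 the test never reaches its lower threshold, and it reaches $8\sigma$ by the end of the block. The opportunities of length $B$ thus form a target set. By the triangle inequality, its length is at most $P$.

*Cost of the tests.* Suppose test $j$ stops in round $\tau$. One round earlier its statistic exceeded $-10\Lambda\sigma$, so $\Delta_\tau(a_j)\ge-(10\Lambda+3)\sigma$. By (4), the gain in the rounds where this test plays $a_j$ is at least
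$$
\frac{\Delta_\tau(a_j)-2\sigma}{4J}\ge-\frac{3\Lambda\sigma}{J}.
$$

*Gain from exploitation.* Over $n$ rounds with $q+1$ options and initial weights $w_i$, the expected regret of Exp3 against option $i$ is at most
$$
\frac1\eta\ln\frac{\sum_{i'}w_{i'}}{w_i}+\frac{\eta(q+1)n}{2}.
$$
This is the standard bound [21, Section 3.1], obtained by applying $e^{-x}\le1-x+x^2/2$ to the total weight.

Condition also on the randomness of Algorithm 1. The lists, the test outcomes and the rounds given to Exp3 are then fixed. For $q\ge1$, the regret of Exp3 against the advisor is at most
$$
\frac{q}{J\eta}+\eta qB\le\frac{q\sigma}{J},
$$
and for $q=0$ it is zero. Against $a_j$, the bound increases by $(\ln J)/\eta\le\sigma$.

If test $j$ is the earliest to pass, in round $\tau$, then $\Delta_\tau(a_j)\ge6\sigma$. By (4), $a_j$ beats the advisor by at least $2\sigma$ on the rounds given to Exp3. Including the tests, the expected gain in the block is therefore at least
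$$
\sigma\,\mathbf 1\{\text{the step is won}\}-\frac{4\Lambda\sigma q}{J}.
$$

*Summation.* By Lemma 1 and the choice of parameters, for regular labels,
$$
\mathbb E\Gamma\ge\sigma\,\mathbb EW-\frac{4\Lambda\sigma}{J}\big(2Lm\Lambda\,\mathbb EW+rH\big)\ge\frac\sigma2\,\mathbb EW-3\sqrt{KT}.
$$
Now apply Lemma 5, together with $W\ge0$ and $H/m\le T/U$. The resulting lower bound is at most $T$, while $\Gamma\ge-T$ always. Irregular labels therefore reduce it by at most $1\le\sqrt{KT}$. ∎

Averaging over the parameters shows that Algorithm 2 removes a fixed fraction of the advisor's regret.

**Lemma 8.** *Algorithm 2 satisfies $\mathbb E\Gamma\ge\gamma D-300\Lambda^2\sqrt{CT}$.*

*Proof.* Let $U$ be the power of two with $T/(2C)<U\le T/C$. For this $U$,
$$
T/U\le2C,\qquad K/r\le2C,\qquad \sigma C\le48\Lambda^2\sqrt{CT}.
$$
The quantity subtracted from $M_B$ in Lemma 7 is thus at most $10\Lambda C$. Whenever $M_B>0$, the pair $(U,B)$ is admissible. Lemma 6 gives $\sigma M\ge D/(40\Lambda)-3\sigma C$.

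Each pair of parameters has probability $\Lambda^{-2}$. Every pair yields expected gain at least $-4\sqrt{KT}$, since inadmissible pairs yield zero. Hence
$$
\mathbb E\Gamma\ge\frac{\sigma}{2\Lambda^2}\big(M-10\Lambda^2C\big)-4\sqrt{KT}\ge\frac{D}{80\Lambda^3}-6\sigma C-4\sqrt{KT},
$$
and the claim follows. ∎

### C. Expected Regret Bound

Early copies in the chain may have large regret, but they are rarely played. Late copies are played often, but they receive good advice.

**Theorem 1.** *For every metric, every oblivious loss sequence and every comparator $s$, Algorithm 3, run with the rescaled metric $g\rho$, satisfies*
$$
R_T(s)=O\Big(\sqrt{\big(K+gP(s)\big)T}\;\log^9T\Big),
$$
*with a universal constant.*

*Proof.* If $C=K+gP(s)>T$, the bound is trivial. Otherwise, put $E=300\Lambda^2\sqrt{CT}$ and
$$
D_n=\mathbb E\sum_{t=1}^T\big(\ell_t(i_t^n)-\ell_t(s_t)\big).
$$

Condition on $n_1,\dots,n_T$ and on the internal randomness of copies $1,\dots,n-1$. The feedback of these copies does not depend on the selections of copy $n$. Copy $n$ therefore faces a fixed advisor and the fixed losses $\mathbf 1\{n_t=n\}\ell_t$, so Lemma 8 applies.

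Now remove the conditioning. Since $n_t$ is independent of $(i_t^0,\dots,i_t^N)$, we obtain
$$
\phi_n(D_{n-1}-D_n)\ge\gamma\phi_nD_{n-1}-E .
$$
With $\beta=(1-\gamma)/(1-\gamma/2)\in(0,1-\gamma/2]$, this reads
$$
\phi_nD_n\le\beta\,\phi_{n-1}D_{n-1}+E .
$$
Moreover, $\phi_0D_0\le e^{-\Lambda}T\le1$. Thus $\phi_nD_n\le1+2E/\gamma$ for every $n$, and
$$
R_T(s)=\sum_{n=1}^N\phi_nD_n\le N\Big(1+\frac{2E}\gamma\Big)=O\big(\Lambda^9\sqrt{CT}\big).\qquad∎
$$

## V. Finite Metric Setting

Theorem 1 is tight for each metric separately, up to its logarithmic factor.

**Theorem 2.** *For every metric, every $P\ge0$ and every algorithm, there are oblivious losses and a comparator with $P(s)\le P$ such that*
$$
R_T(s)\ge\tfrac1{60}\min\Big\{T,\sqrt{(K+gP)T}\Big\}.
$$

*Proof.* We use [1, Theorem 5.1]. For $k\ge2$ arms and $\tau$ rounds, it gives a distribution over losses under which every algorithm has expected regret at least $\frac1{20}\min\{\tau,\sqrt{k\tau}\}$ against the best arm. This settles the case $K\ge T$. If $K<T$, it gives the lower bound $\frac1{20}\sqrt{KT}$, and by decreasing $P$ we may assume $K+gP\le T$.

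Take a ball with $k$ arms and radius $w$ such that $g=(k-1)/w$. Let $n=\lfloor P/(2w)\rfloor+1$. Then $gP/2\le n(k-1)\le T$, so
$$
\tau=\lfloor T/n\rfloor\ge\max\{k-1,\;T/(2n)\}.
$$
Run $n$ independent hard instances of length $\tau$ on this ball. Give loss $1$ to all other arms, and to all arms in any leftover rounds. Playing outside the ball is no better than playing inside it and ignoring the feedback.

The comparator that uses the best arm of each instance travels at most $2w(n-1)\le P$. The expected regret against it is at least
$$
\frac n{20}\sqrt{(k-1)\tau}\ge\frac1{40}\sqrt{gPT}.
$$
Take the larger of the two lower bounds, and fix a realization of the losses that attains it. ∎

**Remark 1.** Theorems 1 and 2 give the following minimax rates, up to logarithms and capped at $T$.

- For the discrete metric, $g=K-1$, and $S$ switches cost $\sqrt{K(S+1)T}$. This case is known [1], [4].
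- For a line or a cycle, $1\le g\le2$, and $S$ steps cost $\sqrt{(K+S)T}$. A sweep through all $K$ arms at unknown times costs no more than a fixed arm.
- For a regular grid of fixed dimension $d$, $S$ steps cost $\sqrt{(K+K^{1-1/d}S)T}$.
- For the shortest-path metric of a connected graph, the bandwidth $\mathrm{bw}$ lies between $g/2$ and $g\cdot\mathrm{polylog}(K)$ [20]. Walks with $S$ steps therefore cost $\sqrt{(K+\mathrm{bw}\cdot S)T}$.

## VI. Lipschitz Setting

Now the actions are the points of $[0,1]^d$, and distances are measured in the sup norm. The adversary fixes $1$-Lipschitz functions $f_t:[0,1]^d\to[0,1]$. Playing $x$ in round $t$ returns an independent observation in $[0,1]$ with mean $f_t(x)$, whose distribution is also fixed in advance. Exact observations are a special case. Regret is measured with the functions $f_t$.

**Theorem 3.** *For each fixed $d$, one algorithm satisfies, for every comparator $s$,*
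$$
R_T(s)=O\Big(T^{\frac{d+1}{d+2}}\big(1+P(s)\big)^{\frac1{d+2}}\log^9T\Big).
$$
*With Bernoulli observations, this is optimal up to the logarithmic factor for every path length bound $P\in[0,T-1]$, even if $P$ is known.*

*Proof.* For $0\le j\le\lceil(\log_2T)/(d+2)\rceil$, let grid $j$ consist of the centers of the $2^{jd}$ dyadic cubes of side $2^{-j}$. Use the disjoint union of these grids as the arm set, so that $K=O(T^{d/(d+2)})$. Within grid $j$, set
$$
\rho(x,y)=(3\cdot2^j)^d\|x-y\|_\infty .
$$
Between different grids, set $\rho=3^dK$. This is a metric, since $3^dK$ is at least the diameter of every grid.

We check that $g\le1$. A ball that meets two grids has radius at least $K$. Consider a ball within grid $j$ that has at least two points and sup-norm radius $w$. Then $w\ge2^{-j}$, and the ball has at most $(3\cdot2^j\min\{w,1\})^d\le(3\cdot2^j)^dw$ points. In both cases the number of points is at most the $\rho$-radius.

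Run Algorithm 3 on these arms. Theorem 1 applies after conditioning on a table of all potential observations.

Given $s$, put $\bar\varepsilon=((1+P(s))/T)^{1/(d+2)}$, and choose the grid with side $\varepsilon\in(\bar\varepsilon/2,\bar\varepsilon]$. Round $s$ lazily. Start at a grid point nearest to $s_1$, and move to a grid point nearest to $s_t$ only when the current point is more than $\varepsilon$ from $s_t$.

If $t<t'$ are consecutive rounding times, then $\|s_{t'}-s_t\|_\infty>\varepsilon/2$. The move at $t'$ thus has length at most $\|s_{t'}-s_t\|_\infty+\varepsilon\le3\|s_{t'}-s_t\|_\infty$. The rounded sequence has $\rho$-length at most $3^{d+1}\varepsilon^{-d}P(s)$, and its loss exceeds that of $s$ by at most $\varepsilon T$. Therefore
$$
R_T(s)\le\varepsilon T+O\Big(\sqrt{\big(K+\varepsilon^{-d}P(s)\big)T}\,\log^9T\Big)=O\big(\bar\varepsilon\,T\log^9T\big).
$$

For the lower bound we use [22, Theorem 1]. For every algorithm and horizon $\tau$, some fixed $1$-Lipschitz function with Bernoulli observations forces regret at least $c_d\tau^{(d+1)/(d+2)}$, where $c_d>0$ depends only on $d$. Use $n=\lfloor P\rfloor+1$ segments of length $\lfloor T/n\rfloor$, and choose a hard function for each segment in turn. The sequence of minimizers travels at most $P$. The regret against it is $\Omega\big(n(T/n)^{(d+1)/(d+2)}\big)$, as required. ∎

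## VII. Adaptive Adversary Setting

An adaptive adversary may choose $\ell_t$ after seeing $i_1,\dots,i_{t-1}$. The usual analyses of Exp3.S and Exp4 remain valid against such an adversary for a fixed comparator. The next result shows that no analysis with this property can yield Theorem 1.

**Theorem 4.** *Let $\rho(a,a')=|a-a'|$, and let $S\ge0$ be an integer with $K(S+1)\le T$. For every algorithm, there are an adaptive adversary and a fixed comparator with $P(s)\le S$ such that*
$$
R_T(s)\ge\tfrac1{140}\sqrt{K(S+1)T}.
$$

*Proof.* Form $n=\lfloor K/2\rfloor\ge K/3$ disjoint pairs of adjacent arms. Put
$$
h=\Big\lfloor\frac{T}{n(S+1)}\Big\rfloor,\qquad \varepsilon=\frac1{27\sqrt h}.
$$
Use $S+1$ epochs of length $nh$. In each epoch, independently for each pair, declare a uniformly random arm of the pair good and the other bad. A pair is *live* until it has been played $h$ times in the epoch.

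All losses are Bernoulli. In a live pair, the good arm has mean $\frac12-\varepsilon$ and the bad arm has mean $\frac12+3\varepsilon$. Every other mean is $\frac12$, including those in leftover rounds.

Fix an epoch. Let $N_i^+$ and $N_i^-$ count the plays of the good and bad arms of pair $i$ while it is live. Let $p_i=\Pr(N_i^++N_i^-=h)$.

Exchanging the good and bad arms of pair $i$ affects at most $h$ observations. Each contributes at most $(4\varepsilon)^2/(3/16)$ to the relative entropy, so the total is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The difference between the live plays of the two arms lies in $[-h,h]$, so averaging over the two assignments gives $\mathbb E[N_i^+-N_i^-]\le h/4$.

The learner's expected loss in the epoch therefore exceeds $nh/2$ by
$$
\varepsilon\sum_i\mathbb E\big[(N_i^++N_i^-)-2(N_i^+-N_i^-)\big]\ge\varepsilon h\sum_i\Big(p_i-\frac12\Big).
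$$

Let the comparator choose one pair uniformly at random for the whole game and follow its good arm. Its path length is at most $S$. With probability $1-p_i$, pair $i$ stays live throughout the epoch. The comparator's expected loss is thus below $nh/2$ by at least $\varepsilon h\sum_i(1-p_i)$.

The expected regret in each epoch is consequently at least $\varepsilon hn/2=n\sqrt h/54$. Since $h\ge T/(2n(S+1))$, the total is at least $\frac1{54}\sqrt{K(S+1)T/6}$. Fixing the pair and the good arms by averaging completes the proof. ∎
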